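# Planning with Nonlinear Preferences: The Optimal Exponent for Maximizing Expected Scalarized Return

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider maximizing the expected value of a nonlinear welfare function of a $d$-dimensional accumulated reward in a Markov decision process with horizon $T$. For a welfare function that changes little over distances below $\delta$, Peng, Tian and Fain gave an approximation algorithm whose running time contains the factor $(dT^2/\delta)^d$. We reduce this factor to $(O(dT/\delta))^d$. The rest of our running time is the size of the model times at most $T^{5/2}$, up to logarithms. We also prove that $(\Omega(dT/\delta))^d$ evaluations of the welfare function are necessary, even when it is monotone and Lipschitz. The exponent is therefore optimal, and the base is optimal up to an absolute constant. The algorithm rests on the fact that adding one suitable random offset to the accumulated reward turns all occupation densities into low-degree trigonometric polynomials, which can be propagated through time with no rounding error.

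## 1 Introduction

In a multi-objective Markov decision process (MOMDP), each action earns a vector of $d$ rewards. An agent that cares about fairness or risk within a single episode maximizes $\mathbb E[W(X_T)]$, where $X_T$ is the total reward and $W$ is a nonlinear *welfare function*. This objective is the *expected scalarized return* (ESR).

Peng, Tian and Fain [1] approximate the optimal ESR by Reward-Aware Value Iteration (RAVI), a dynamic program over the state and the rounded accumulated reward. If $W$ changes by at most $\epsilon$ over $\ell_1$-distances below $\delta$, their main theorem gives running time $O(|\mathcal S|^2|\mathcal A|(dT^2/\delta)^d)$. This expression counts one time layer of the program, and there are $T$ layers.

**Motivation.** Suppose a courier serves $d$ districts for $T$ steps and wants to maximize the service received by the worst-off district, up to an error of one unit. Evaluating an outcome requires only about $T$ levels per district. Planning on so coarse a grid fails, however. If each step pays $0.4$, a counter that is rounded down stays at zero while the true total reaches $0.4T$. A counter that is rounded without bias still drifts by about $\sqrt T$.

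These two schemes thus need meshes of about $1/T$ and $1/\sqrt T$. The refinement is paid in every coordinate, giving grids of size $T^{2d}$ and $T^{3d/2}$, although there are only about $T^d$ distinguishable outcomes.

**Contributions.** We show that the coarse grid suffices. Specifically, we:

1. give a linear program on the coarse grid whose error does not accumulate over time;
2. solve it in time nearly linear in the grid size and extract a policy (Theorem 1);
3. prove an unconditional lower bound matching the grid size (Theorem 2); and
4. carry the bound over to unknown models (Corollary 3).

Theorem 1 also allows random rewards, which [1] leaves to future work. The table shows the dependence on $T$ and $\delta$ for fixed $d$, no discounting and Lipschitz $W$. It omits logarithms and the size of the model.

| Method | Time |
|---|---|
| RAVI [1], all layers | $T^{2d+1}\delta^{-d}$ |
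| Value iteration with unbiased rounding | $T^{3d/2+1}\delta^{-d}$ |
| **Theorem 1** | $T^{d+1+\min\{d,3\}/2}\,\delta^{-d}\le T^{d+5/2}\delta^{-d}$ |
| **Lower bound, Theorem 2** | $T^{d}\delta^{-d}$ |

We regard the second row as folklore, and Theorem 1 coincides with it for $d\le3$. Our main result is that the overhead in $T$ need not grow with $d$.

## 2 Related Work

Adding the accumulated reward to the state is the classical approach to expected utility in MDPs [2], and it underlies recent distributional dynamic programming [3]. Algorithms based on it typically round with a mesh proportional to $1/T$, for scalar rewards [4] as well as vector rewards [1]. To our knowledge, [1] has the best published guarantee for general $d$ and $W$. Bertrand et al. [5] treat discontinuous utilities of a scalar discounted payoff. Kim et al. [6] write ESR as an occupation-measure program over the continuous augmented state space and optimize a regularized version from offline data.

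Mean-preserving rounding is familiar from categorical distributional reinforcement learning [7] and from stochastic combinatorial optimization [8]. We use a form of it as a warm start. Li and Deshpande [9] approximate utilities by short Fourier sums in order to choose a fixed set of items with independent random weights. That setting has no adaptive decisions. In an MDP, the maximum over actions does not preserve low degree, so a short Fourier expansion cannot be carried through the Bellman recursion.

Our program is related to approximate linear programming [10] and to moment relaxations in optimal control [11, 12]. Its accuracy comes from the fact that averaging translates preserves linear Bellman constraints, an idea we take from Krylov's analysis of finite-difference schemes [13]. The kernels we use are classical [14], and the numerical solver is due to Sherman [15] and Jambulapati and Tian [16].

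Conditional lower bounds with a tight dependence on the dimension are known for deterministic problems such as multidimensional knapsack [17]. Our lower bound counts evaluations of $W$, and adapts the standard hidden-bump argument for Lipschitz optimization.

## 3 Preliminaries

An MOMDP has finite sets $\mathcal S$ and $\mathcal A$ of states and actions, a start state $s_0$, and a list of $m$ *transitions* $(s,a,s',\mathbf r,p)$. Such an entry says that action $a$ in state $s$ leads with probability $p$ to state $s'$ and reward $\mathbf r\in[0,1]^d$. The probabilities for each $(s,a)$ sum to one, so $m\ge|\mathcal S||\mathcal A|$. In the model of [1], $\mathbf r$ is determined by $(s,a)$ and $m\le|\mathcal S|^2|\mathcal A|$.

Steps are numbered $0,\dots,T-1$. For a discount factor $\gamma\in[0,1]$, put
$$X_t=\sum_{u<t}\gamma^u\mathbf r_u,\qquad H=\sum_{u<T}\gamma^u\le T,$$
so that $X_t\in[0,H]^d$. Policies may use the whole history and private randomness. We write $V^\pi=\mathbb E^\pi[W(X_T)]$ and $V^*=\max_\pi V^\pi$.

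**Assumptions.** The function $W:[0,H]^d\to\mathbb R$ is continuous. We are given $\epsilon>0$ and $\delta\in(0,dH]$ such that
$$|W(x)-W(y)|\le\eta:=\epsilon/6\qquad\text{whenever }\|x-y\|_1<\delta .$$
This is the smoothness assumption of [1], taken at accuracy $\epsilon/6$. For $L$-Lipschitz $W$ it holds whenever $\delta\le\epsilon/(6L)$. We call
$$D=dH/\delta\ge1$$
the *resolution*. Neither monotonicity nor concavity is assumed. Real arithmetic, elementary functions and evaluations of $W$ have unit cost.

## 4 Modeling Optimality

We place accumulated rewards on the torus $\mathbb X=(\mathbb R/2H\mathbb Z)^d$. Integrals and densities refer to its uniform probability measure. Representing $z\in\mathbb X$ in $[-H,H]^d$, we set $|z|=\sum_j|z_j|$ and extend $W$ by $W(z)=W(|z_1|,\dots,|z_d|)$. This folding does not increase distances. Cutting a segment into $\lfloor |z|/\delta\rfloor+1$ equal pieces therefore gives
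$$|W(x+z)-W(x)|\le\eta\,(1+|z|/\delta)\qquad(x,z\in\mathbb X).\tag{1}$$

Fix an integer $n\ge1$. Let $\mathcal P_n$ be the space of real trigonometric polynomials on $\mathbb X$ of degree at most $n$ in each coordinate. This space is closed under *every* translation, which is the property a grid lacks. Let $M$ be the least power of two with $M\ge3n$. Let $G\subset\mathbb X$ be the grid through $0$ of mesh $2H/M$, which has $N=M^d\le(6n)^d$ points.

**Definition 1 (Kernel and rounding).** Let $c_l=\sin\frac{(l+1)\pi}{n+2}$. The Fejér–Korovkin kernel and its product form are
$$\phi(\theta)=\frac{2}{n+2}\Big|\sum_{l=0}^n c_l e^{il\theta}\Big|^2,\qquad K(x)=\prod_{j=1}^d\phi(\pi x_j/H).$$
Put $\kappa=K*K$ and $\lambda=\cos\frac{\pi}{n+2}$. To *round* $x\in\mathbb X$ is to draw $g\in G$ with probability $K(x-g)/N$. The mean of a function $f$ after rounding is
$$(\mathcal Kf)(x)=\frac1N\sum_{g\in G}K(x-g)f(g).$$
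We write $\widetilde W=\mathcal KW$.

All lemmas are proved in Appendix A. The first collects classical facts.

**Lemma 1 (Kernel).**

(a) $K$ is an even probability density in $\mathcal P_n$. For all $x,y\in\mathbb X$,
$$\frac1N\sum_{g}K(x-g)=1,\qquad \frac1N\sum_gK(x-g)K(g-y)=\kappa(x-y).$$

(b) Suppose $\xi$ has density $K$, or $\xi=g-x$ where $g$ is a rounding of a fixed point $x$. Then $\mathbb E\,e^{i\pi\xi_j/H}=\lambda$ for each coordinate $j$.

(c) Every $f\in\mathcal P_n$ satisfies $\int|f|\le\frac{3^d}{N}\sum_g|f(g)|$.

**Lemma 2 (Cost of noise).** Let $\xi^{(1)},\dots,\xi^{(k)}$ be random points of $\mathbb X$, each satisfying the conclusion of Lemma 1(b) conditionally on the earlier ones. Let $X$ be any random point, possibly dependent on them. Then
$$\mathbb E\Big|W\Big(X+\sum_l\xi^{(l)}\Big)-W(X)\Big|\le\omega_k:=\eta\Big(1+\frac{2D\sqrt k}{n}\Big).$$

An offset $Z$ with density $\kappa$ is a sum of two independent draws from $K$, and passing from $W$ to $\widetilde W$ adds one rounding. Hence every policy satisfies
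$$\big|\mathbb E^\pi\widetilde W(Z+X_T)-V^\pi\big|\le\omega_3,\tag{2}$$
even if $Z$ is part of its private randomness.

**Problem formulation.** We optimize over densities of the pair $(s_t,Z+X_t)$.

**Definition 2 (Flow).** A *flow* is an array $\mu_t(s,a,g)\ge0$, indexed by $0\le t<T$, $s\in\mathcal S$, $a\in\mathcal A$ and $g\in G$, whose entries sum to $T$. Its *outflow* is
$$\rho_t(s,a,x)=\sum_g\mu_t(s,a,g)K(x-g),\qquad \rho_t(s,x)=\sum_a\rho_t(s,a,x).$$
Its *inflow* is
$$\sigma_0(s,x)=\mathbf 1\{s=s_0\}\,\kappa(x),\qquad \sigma_{t+1}(s',x)=\sum_{(s,a,s',\mathbf r,p)}p\,\rho_t(s,a,x-\gamma^t\mathbf r),$$
where the sum runs over transitions into $s'$. Its *imbalance* is $\chi_t(s,x)=\rho_t(s,x)-\sigma_t(s,x)$ for $t<T$. The flow is *balanced* if every $\chi_t$ vanishes.

All these functions of $x$ lie in $\mathcal P_n$, whether or not the rewards lie on the grid. By Lemma 1(c), balance at the points of $G$ implies balance everywhere. So the balanced flows form a polytope with $T|\mathcal S||\mathcal A|N$ variables.

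Write $\langle f,f'\rangle=\sum_s\int f(s,x)f'(s,x)\,dx$, and regard $\widetilde W$ as a function that ignores $s$.

**Lemma 3 (Flows and policies).**

(a) For each policy $\pi$ there is a balanced flow with $|\langle\sigma_T,\widetilde W\rangle-V^\pi|\le\omega_3$.

(b) For each balanced flow there is a policy $\pi$ satisfying the same inequality.

Thus the linear program that maximizes $\langle\sigma_T,\widetilde W\rangle$ over balanced flows has value within $\omega_3$ of $V^*$. Only three noise terms enter, however long the horizon, so degree $n=O(D)$ suffices.

## 5 Computing Optimal Policies

A generic linear programming solver would take time superlinear in $N$ and lose the gain in the exponent. We use a first-order method instead. Its output is only approximately balanced, so we need a fallback policy for the unbalanced mass. We obtain one from value iteration with rounding.

Define
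$$(P_tf)(s,a,x)=\sum_{(s,a,s',\mathbf r,p)}p\,f(s',x+\gamma^t\mathbf r),$$
where the sum runs over transitions out of $(s,a)$. Set
$$U_T(s,\cdot)=\widetilde W,\qquad U_t(s,\cdot)=\mathcal K\Big[\max_a\,(P_tU_{t+1})(s,a,\cdot)\Big].\tag{3}$$
The *fallback policy* $\pi^0$ keeps a counter $y\in\mathbb X$. At step $t$ it rounds $y$ to $g$, plays an action maximizing $(P_tU_{t+1})(s_t,a,g)$, and sets $y\leftarrow g+\gamma^t\mathbf r_t$.

**Lemma 4 (Warm start).** Start in state $s$ at time $t$, fix $x\in\mathbb X$, and let $Y=\sum_{u=t}^{T-1}\gamma^u\mathbf r_u$. For every policy $\pi$, and for $\pi^0$ with initial counter $x$,
$$\mathbb E^\pi W(x+Y)\le U_t(s,x)+\omega_{T+1},\qquad \mathbb E^{\pi^0}W(x+Y)\ge U_t(s,x)-\omega_{T+1}.$$
Both inequalities also hold with $\widetilde W$ in place of $W$ and $\Delta:=\omega_{T+1}+\omega_1$ in place of $\omega_{T+1}$. Computing $U$ and $\pi^0$ takes time $O(mTN\log N)$.

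On the coarse grid, $\Delta$ is of order $\epsilon\sqrt T$, which is too large for $\pi^0$ to be the answer. The next policy pays this error only in proportion to the imbalance of a flow.

**Definition 3 (Policy of a flow).** The policy $\pi_\mu$ draws $Z$ with density $\kappa$ once, at the start. At step $t$ in state $s$, it sets $x=Z+X_t$ and plays each action $a$ with probability
$$\frac{\rho_t(s,a,x)}{\max\{\rho_t(s,x),\sigma_t(s,x)\}},$$
where $0/0=0$. With the remaining probability, it hands this step and all later steps to $\pi^0$ with initial counter $x$.

The value of $\pi_\mu$ is certified by the concave function
$$F(\mu)=\langle\sigma_T,\widetilde W\rangle-\sum_{t<T}\langle\chi_t,U_t\rangle-\frac{3^d\Delta}{N}\sum_{t<T}\sum_{s,g}|\chi_t(s,g)|.\tag{4}$$

**Lemma 5 (Error of an unbalanced flow).** Every flow satisfies $V^{\pi_\mu}\ge F(\mu)-\omega_3$.

**Lemma 6 (Optimizing the flow).** A flow $\hat\mu$ with $F(\hat\mu)\ge\max_\mu F(\mu)-\eta/2$ can be computed deterministically in time
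$$O\big(3^d(\Delta/\eta)\,mT^2N\log^2(mTN)\big).$$

> **Algorithm 1: Band-Limited Reward Planning (BLRP)**
>
> 1. If $d\le3$, set $n=\lceil2D\sqrt{T+1}\rceil$, compute (3), and return $\pi^0$ with initial counter $0$.
> 2. Otherwise set $n=\lceil2D\rceil$ and compute (3).
> 3. Compute $\hat\mu$ by Lemma 6 and return $\pi_{\hat\mu}$.

**Theorem 1 (Optimality guarantee of BLRP).** There is an absolute constant $C$ such that BLRP deterministically computes a randomized policy $\hat\pi$ with $V^{\hat\pi}\ge V^*-\epsilon$ in time
$$O\!\left(m\;T^{\,1+\min\{d,3\}/2}\,\Big(\frac{C\,dH}{\delta}\Big)^{d}\log^2(2mTD)\right).$$
Executing $\hat\pi$ for one episode takes expected time within the same bound and does not evaluate $W$.

*Proof.* Suppose $d\le3$. Then $\omega_{T+1}\le2\eta$, and Lemma 4 at $(t,s,x)=(0,s_0,0)$ gives $V^{\pi^0}\ge V^*-4\eta$. The time is $O(mTN\log N)$ with $N=(O(D\sqrt T))^d$.

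Suppose $d>3$. Then $\omega_k\le\eta(1+\sqrt k)$. On a balanced flow, $F=\langle\sigma_T,\widetilde W\rangle$, so Lemma 3(a) gives $\max F\ge V^*-\omega_3$. By Lemmas 5 and 6,
$$V^{\hat\pi}\ge V^*-2\omega_3-\eta/2\ge V^*-\big(\tfrac52+2\sqrt3\big)\eta\ge V^*-6\eta=V^*-\epsilon .$$
Here $N\le(18D)^d$ and $\Delta/\eta\le3+\sqrt{T+1}$. Lemmas 4 and 6 give the stated time, after absorbing $3^d$ and powers of $d$ into $C^d$.

For execution, $\phi$ can be evaluated in constant time by summing geometric series. A step of $\pi_{\hat\mu}$ or $\pi^0$ therefore takes time $O(dmN)$. By Cauchy–Schwarz, $\phi\le n+1$, so rejection sampling in each coordinate draws $Z$ in expected time $O(dn)$. ∎

For a concrete case, take the proportional fairness objective $W(x)=\sum_j\ln(1+x_j)$ used in [1], which is 1-Lipschitz in $\ell_1$. With $\gamma=1$, the running time is
$$\widetilde O\big(|\mathcal S|^2|\mathcal A|\,T^{5/2}\,(6C\,dT/\epsilon)^d\big).$$
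With ten objectives, the power of $T$ is $12.5$, against $21$ for RAVI and $16$ for unbiased rounding.

## 6 A Matching Lower Bound

The factor $(O(dT/\delta))^d$ cannot be reduced, even on small models with monotone welfare. As in RAVI and BLRP, the planner may evaluate $W$, and the policy it outputs has no further access to $W$.

**Theorem 2 (Lower bound).** There is an absolute constant $c>0$ with the following property. Let $d\ge2$, $0<\epsilon\le1/64$ and $T\ge4\lceil\log_2(d/\epsilon)\rceil$. Then there is an MOMDP with $\gamma=1$, deterministic rewards, $O(T)$ states and $2^{d-1}$ actions for which the following holds. Suppose a randomized algorithm, for every coordinatewise nondecreasing $W$ that is 1-Lipschitz in $\ell_1$, outputs an $\epsilon$-optimal policy with probability at least $2/3$. Then in the worst case it evaluates $W$ at least $(c\,dT/\epsilon)^d$ times.

In the construction, chance fixes the sum of the rewards and the agent decides how to divide it among the objectives. Each possible sum has one hidden best division, and the planner must find most of them. The proof is in Appendix B. On these instances, Theorem 1 gives time $T^{O(1)}(O(dT/\epsilon))^d$ up to logarithms.

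## 7 Removing Knowledge of the Model

The planner can follow a standard exploration phase in the style of Kearns and Singh [18]. We assume that the learner can restart from $s_0$. This differs from the learning algorithm of [1], which does not restart but takes the optimal value as input.

**Corollary 3.** Suppose the transition probabilities and the deterministic rewards $\mathbf r(s,a)$ are unknown, and let $\beta\in(0,1/2)$. With probability at least $1-\beta$, a $2\epsilon$-optimal policy can be found using
$$O\Big(|\mathcal S||\mathcal A|\,T^2D^3\big(|\mathcal S|+\log(|\mathcal S||\mathcal A|/\beta)\big)\Big)$$
episodes, polynomial computation per episode, and one call to BLRP.

The proof is in Appendix C.

## 8 Conclusion and Future Work

The part of the cost of ESR planning that is exponential in the number of objectives is $(\Theta(dT/\delta))^d$, the number of outcomes that the welfare function can distinguish. The additional factor $T^d$ in reward-aware value iteration comes from repeated rounding and can be avoided.

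Several questions remain. We do not know whether the factor $T^{5/2}$ can be lowered to $T$, the cost of one backward pass. Our lower bound uses a black-box welfare function that is not concave, so it leaves room for faster algorithms for particular functions. Finally, we have not optimized $C$ or run experiments, and the gain over RAVI appears only once $T$ exceeds an absolute constant.

# Appendix

## A Proofs of Technical Lemmas

### A.1 Proof of Lemma 1

A nonconstant character whose frequencies are all below $M$ in absolute value sums to zero over $G$. Hence
$$\frac1N\sum_gf(g)=\int f\tag{5}$$
for every trigonometric polynomial $f$ of degree below $M$ in each coordinate.

(a) The function $\phi$ is even, nonnegative and of degree $n$. Its mean is $\frac2{n+2}\sum_{l=0}^nc_l^2=1$. Both identities follow from (5), since their summands have degree at most $2n<M$ in $g$.

(b) We have $c_{-1}=c_{n+1}=0$ and $c_{l-1}+c_{l+1}=2\lambda c_l$. Multiplying by $c_l$ and summing over $0\le l\le n$ gives $\sum_lc_lc_{l+1}=\lambda\sum_lc_l^2$. So the Fourier coefficients of $\phi$ at $\pm1$ equal $\lambda$, which proves the claim for the density $K$. For rounding, apply (5) to $g\mapsto K(g-x)e^{i\pi(g_j-x_j)/H}$, which has degree at most $n+1<M$.

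(c) The Fejér kernel $\Phi_k(\theta)=\sum_{|l|<k}(1-|l|/k)e^{il\theta}$ is nonnegative with mean one. The de la Vallée Poussin kernel $\psi=2\Phi_{2n}-\Phi_n$ therefore has mean absolute value at most 3. It has degree $2n-1$, and its coefficients equal 1 for $|l|\le n$.

Let $\Psi(x)=\prod_j\psi(\pi x_j/H)$. For $f\in\mathcal P_n$,
$$f(x)=\int f(y)\Psi(x-y)\,dy=\frac1N\sum_gf(g)\Psi(x-g),$$
by (5) and $3n-1<M$. Take absolute values, integrate over $x$, and use $\int|\Psi|\le3^d$. ∎

### A.2 Proof of Lemma 2

Let $z=\sum_l\xi^{(l)}$, represented in $[-H,H]^d$. Successive conditioning gives $\mathbb E\,e^{i\pi z_j/H}=\lambda^k$. For $|z_j|\le H$ we have $1-\cos(\pi z_j/H)\ge2z_j^2/H^2$. Hence
$$\mathbb E z_j^2\le\frac{H^2}{2}(1-\lambda^k)\le\frac{H^2k}{2}(1-\lambda)\le\frac{\pi^2H^2k}{4n^2}.$$
By Cauchy–Schwarz, $\mathbb E|z|\le2dH\sqrt k/n$. Inequality (1) holds pointwise, so taking expectations proves the lemma whatever the dependence between $X$ and $z$. ∎

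### A.3 Proof of Lemma 3

(a) Define
$$\mu_t(s,a,g)=\frac1N\,\mathbb E^\pi\big[\mathbf 1\{s_t=s,a_t=a\}\,K(g-X_t)\big].$$
By Lemma 1(a), the entries for each $t$ sum to one, and
$$\rho_t(s,a,x)=\mathbb E^\pi\big[\mathbf 1\{s_t=s,a_t=a\}\,\kappa(x-X_t)\big].$$
Given $(s_t,a_t)$, the outcome $(s_{t+1},\mathbf r_t)$ is independent of $X_t$. Substituting into Definition 2 therefore gives, for $0\le t\le T$,
$$\sigma_t(s,x)=\mathbb E^\pi\big[\mathbf 1\{s_t=s\}\,\kappa(x-X_t)\big].$$
So the flow is balanced. Also $\langle\sigma_T,\widetilde W\rangle=\mathbb E^\pi\widetilde W(Z+X_T)$ for an independent offset $Z$. Apply (2).

(b) Draw $Z$ with density $\kappa$. At $(t,s)$, with $x=Z+X_t$, play $a$ with probability $\rho_t(s,a,x)/\sigma_t(s,x)$, and play arbitrarily if the denominator is zero.

The pair $(s_0,Z)$ has density $\sigma_0$. If $(s_t,Z+X_t)$ has density $\sigma_t$, then by balance $(s_t,a_t,Z+X_t)$ has density $\rho_t(s,a,x)$. It follows that $(s_{t+1},Z+X_{t+1})$ has density $\sigma_{t+1}$. By induction, $\mathbb E\widetilde W(Z+X_T)=\langle\sigma_T,\widetilde W\rangle$, and (2) applies again. ∎

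### A.4 Proof of Lemma 4

Run a counter alongside any policy. Start with $y_t=x$. For $u=t,\dots,T$, round $y_u$ to $g_u$ using fresh randomness, and for $u<T$ put $y_{u+1}=g_u+\gamma^u\mathbf r_u$. For $\pi^0$, take this to be the policy's own counter.

Let $\mathcal F_u$ denote the past just before $g_u$ is drawn. For $u<T$, (3) gives
$$U_u(s_u,y_u)=\mathbb E\big[\max_a(P_uU_{u+1})(s_u,a,g_u)\,\big|\,\mathcal F_u\big]\ge\mathbb E\big[U_{u+1}(s_{u+1},y_{u+1})\,\big|\,\mathcal F_u\big],$$
with equality for $\pi^0$. Also $U_T(s_T,y_T)=\mathbb E[W(g_T)\mid\mathcal F_T]$. Thus $\mathbb E W(g_T)\le U_t(s,x)$, with equality for $\pi^0$.

Now
$$g_T=x+Y+\sum_{u=t}^T(g_u-y_u).$$
Lemmas 1(b) and 2 give $|\mathbb EW(g_T)-\mathbb EW(x+Y)|\le\omega_{T+1}$, which proves both inequalities. Lemma 2 with $k=1$ gives $|\widetilde W-W|\le\omega_1$ everywhere, which proves the versions for $\widetilde W$.

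For the running time, let $Q_T(s,g)=W(g)$ and $Q_t(s,g)=\max_a(P_tU_{t+1})(s,a,g)$, so that $U_t=\mathcal KQ_t$. Each transition requires the values
$$U_{t+1}(s',g+\gamma^t\mathbf r)=\frac1N\sum_{g'}K(g-g'+\gamma^t\mathbf r)\,Q_{t+1}(s',g')\qquad(g\in G).$$
This is a cyclic convolution on $G$, which the fast Fourier transform computes in time $O(N\log N)$. Tabulating its kernel costs $O(dN)=O(N\log N)$. There are $mT$ such convolutions. ∎

### A.5 Proof of Lemma 5

Let $v_t(s,x)$ be the expectation of $\widetilde W(x+Y)$ when the rule of Definition 3 is run from $(t,s,x)$ and has not yet handed over. Let $v_t^0(s,x)$ be the same expectation for $\pi^0$ with counter $x$. These functions are bounded and measurable, and $v_T=\widetilde W$. Lemma 4 gives
$$v_t\le U_t+\Delta,\qquad v_t^0\ge U_t-\Delta .$$

Fix $(t,s,x)$ with $t<T$ and suppress these arguments. Let $\chi^+,\chi^-\ge0$ be the positive and negative parts of $\chi=\rho-\sigma$. Then
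$$\max\{\rho,\sigma\}=\sigma+\chi^+=\rho+\chi^- .$$
Definition 3 therefore gives
$$(\sigma+\chi^+)\,v_t=\sum_a\rho(a)\,(P_tv_{t+1})(a)+\chi^-v_t^0 .$$
This also holds when $\rho=\sigma=0$, since both sides vanish. Moreover,
$$\chi^-v_t^0-\chi^+v_t\ge\chi^-(U_t-\Delta)-\chi^+(U_t+\Delta)=-\chi U_t-\Delta|\chi| .$$
Combining the last two displays,
$$\sigma v_t\ge\sum_a\rho(a)\,(P_tv_{t+1})(a)-\chi U_t-\Delta|\chi|.\tag{6}$$

By translation invariance of the integral, every bounded measurable $f$ satisfies
$$\sum_{s,a}\int\rho_t(s,a,x)\,(P_tf)(s,a,x)\,dx=\langle\sigma_{t+1},f\rangle.\tag{7}$$
Integrate (6) over $x$ and sum over $s$. Using (7), and Lemma 1(c) for $\chi_t(s,\cdot)\in\mathcal P_n$, we obtain
$$\langle\sigma_t,v_t\rangle\ge\langle\sigma_{t+1},v_{t+1}\rangle-\langle\chi_t,U_t\rangle-\frac{3^d\Delta}{N}\sum_{s,g}|\chi_t(s,g)| .$$
Summing over $t<T$ gives $\langle\sigma_0,v_0\rangle\ge F(\mu)$. Finally,
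$$\langle\sigma_0,v_0\rangle=\mathbb E^{\pi_\mu}\widetilde W(Z+X_T)\le V^{\pi_\mu}+\omega_3$$
by (2). ∎

### A.6 Proof of Lemma 6

We use the following result.

**Box-simplex games** ([16, Theorem 1 and its footnote]). *Let $A\in\mathbb R^{k\times q}$ have columns of $\ell_1$-norm at most $\Lambda$. Let $u\in\mathbb R^k$ and $w\in\mathbb R^q$ be arbitrary, and let $0<\zeta\le\Lambda$. Suppose products with $A$, $A^\top$, $|A|$ and $|A|^\top$ take time at most $\tau$, where $\tau\ge k+q$ and $|A|$ is the entrywise absolute value. Consider the game*
$$\min_{z\in[-1,1]^k}\ \max_{y\ge0,\ \|y\|_1=1}\ z^\top Ay+u^\top z+w^\top y .$$
*A pair $(\hat z,\hat y)$ with duality gap at most $\zeta$ can be computed deterministically in time $O(\tau\Lambda\log(q)/\zeta)$.*

*The matrix.* The vector $(\chi_t(s,g)/N)_{t<T,s,g}$ equals $B\mu-b$, where $b$ contains the values $\sigma_0(s,g)/N$ at time $0$ and zeros elsewhere. Here $B=B^+-B^-$, and column $(t,s,a,g)$ is as follows.

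- In $B^+$, it has entry $K(g'-g)/N$ in row $(t,s,g')$.
- In $B^-$, if $t<T-1$, each transition $(s,a,s',\mathbf r,p)$ contributes $p\,K(g'-g-\gamma^t\mathbf r)/N$ to row $(t+1,s',g')$.

Both matrices are nonnegative, and their column sums are at most 1 by Lemma 1(a). Within a column they occupy different time layers, so $|B|=B^++B^-$. A product with $B^+$, $B^-$ or their transposes consists of at most $mT$ cyclic convolutions on $G$. Hence we may take $\tau=O(mTN\log N)$.

*The affine part.* Write $F(\mu)=F_0(\mu)-3^d\Delta\|B\mu-b\|_1$. Since $U_T=\widetilde W$,
$$F_0(\mu)=\langle\sigma_0,U_0\rangle+\sum_{t<T}\big(\langle\sigma_{t+1},U_{t+1}\rangle-\langle\rho_t,U_t\rangle\big).$$
By (7), the coefficient of $\mu_t(s,a,g)$ in $F_0$ is
$$\int K(x-g)\big[(P_tU_{t+1})(s,a,x)-U_t(s,x)\big]\,dx .$$
The bracket lies in $\mathcal P_n$, so by (5) the integral equals a grid average. All coefficients can therefore be computed with $O(mT)$ convolutions.

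*The game.* Flows are exactly the vectors $\mu=Ty$ with $y$ in the simplex. Define
$$f(z,y)=F_0(Ty)+3^d\Delta\,z^\top(TBy-b),$$
so that $F(Ty)=\min_zf(z,y)$. Up to an additive constant, $f$ is a box-simplex game with $\Lambda=2\cdot3^d\Delta T$ and $k,q\le mTN$. Solve it with $\zeta=\eta/2$ and put $\hat\mu=T\hat y$. Then
$$F(\hat\mu)=\min_zf(z,\hat y)\ge\max_yf(\hat z,y)-\eta/2\ge\max_\mu F(\mu)-\eta/2 .$$
The time $O(\tau\Lambda\log(q)/\zeta)$ is as claimed. ∎

## B Proof of the Lower Bound

Put $J=\lceil\log_2(d/\epsilon)\rceil\ge7$ and $h=\lfloor T/4\rfloor\ge J$. Let $w=2^{-i}$ be the power of two in $[32\epsilon,64\epsilon)$, so that $1\le i\le J$. The set of *levels* is $\mathcal L=w\mathbb Z\cap[0,h)$, of size $h/w$.

Define $\Gamma:\mathbb R^{d-1}\to\mathbb R^d$ by $(\Gamma y)_j=y_j-y_{j-1}$, where $y_0=y_d=0$. The coordinates of $\Gamma y$ sum to zero.

**The MOMDP.** In the first phase, actions have no effect. The start state pays zero and jumps into a chain so that the number of chain states visited is uniform on $\{0,\dots,h-1\}$. Each chain state pays the unit vector $\mathbf e_d$. Next come $i$ layers of two states each. The state in layer $j$ is chosen by a fair coin, and the two states pay $0$ and $2^{-j}\mathbf e_d$. This phase lasts at most $h+J$ steps and pays $\ell\,\mathbf e_d$ in total, with $\ell$ uniform on $\mathcal L$.

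The second phase is a chain of $h+J$ states. The first $h$ have scale $1$, and the others have scales $2^{-1},\dots,2^{-J}$. In a state of scale $\alpha$, action $a\in\{0,1\}^{d-1}$ pays $\frac12(\mathbf 1+\alpha\Gamma a)\in[0,1]^d$. An absorbing state with zero reward follows.

The two phases take at most $2(h+J)\le T$ steps. The return has the form
$$x(\ell,y)=\tfrac{h+J}{2}\,\mathbf 1+\tfrac12\Gamma y+\ell\,\mathbf e_d .$$
After seeing $\ell$, the agent can realize any $y$ in $\mathcal Z=(2^{-J}\mathbb Z\cap[0,h))^{d-1}$. The coordinate sum of the return does not depend on the policy.

**A packing.** Let $\|y\|_*=\frac12\|\Gamma y\|_1\le\|y\|_1$. The six points $j\mathbf e_1$, $0\le j\le5$, lie in $\mathcal Z$ and have pairwise $\|\cdot\|_*$-distances at least $1>w$. Extend them to a maximal set $\mathcal Y\subseteq\mathcal Z$ with pairwise distances at least $w$.

Every point of $[0,h)^{d-1}$ is within $d2^{-J}\le w$ of $\mathcal Z$, and hence within $2w$ of $\mathcal Y$. The map from $y$ to the first $d-1$ coordinates of $\Gamma y$ has determinant 1. So a $\|\cdot\|_*$-ball of radius $2w$ has volume at most $(8w)^{d-1}/(d-1)!$. Therefore
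$$|\mathcal Y|\ge\max\big\{6,\ (d-1)!\,(h/8w)^{d-1}\big\}.$$
The points $x(\ell,y)$ for $(\ell,y)\in\mathcal L\times\mathcal Y$ have pairwise $\ell_1$-distances at least $w$. For different levels this follows by comparing coordinate sums. The open balls of radius $w/2$ around these points are thus disjoint.

**The welfare function.** Draw $y^\ell\in\mathcal Y$ uniformly and independently for each level, and set
$$W(x)=\frac12\sum_jx_j+\frac12\max_{\ell\in\mathcal L}\Big(\frac w2-\|x-x(\ell,y^\ell)\|_1\Big)^{+}.$$
The second term is $\frac12$-Lipschitz, so $W$ is nondecreasing and 1-Lipschitz.

The first term has the same expectation under every policy. An optimal policy always collects the largest possible second term, $w/4\ge8\epsilon$. Say that an episode at level $\ell$ *hits* if its return lies in the ball around $x(\ell,y^\ell)$. Otherwise the second term is zero. An $\epsilon$-optimal policy must therefore hit with probability at least $7/8$. Running the algorithm and then one episode gives a hit with probability at least $\frac23\cdot\frac78=\frac7{12}$.

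**Counting evaluations.** An evaluation outside all the balls reveals nothing. An evaluation in the ball around $x(\ell,y)$ reveals only whether $y^\ell=y$, and we call it a *test at level $\ell$*.

Suppose the algorithm makes at most $q$ evaluations, and let $k=\lfloor4q/|\mathcal L|\rfloor$. The level $\ell$ of the episode is uniform and independent of the planning phase. By Markov's inequality, it received more than $k$ tests with probability at most $1/4$.

Now fix $\ell$ and all randomness except $y^\ell$. Consider the run in which every test at level $\ell$ is answered negatively, cut off if it requests more than $k$ such tests. This run tests at most $k$ elements of $\mathcal Y$ at level $\ell$. If it outputs a policy, the episode ends in the ball of at most one more element.

If $y^\ell$ is none of these elements, the true run agrees with this one. It then either makes more than $k$ tests at level $\ell$ or does not hit. Hence
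$$\frac7{12}\le\frac14+\frac{k+1}{|\mathcal Y|}.$$
Since $|\mathcal Y|\ge6$, we get $k\ge|\mathcal Y|/6$, and so
$$q\ge\frac{|\mathcal L||\mathcal Y|}{24}\ge\frac{(d-1)!}{3}\Big(\frac{h}{8w}\Big)^d .$$
The theorem follows from $h\ge T/8$, $w<64\epsilon$ and $(d-1)!/3\ge(d/3e)^d$. ∎

## C Details on Learning the Model

Let $\theta=1/(1+D)$. By (1), any two values of $W$ differ by at most $\eta/\theta$.

Call a state-action pair *known* once it has been sampled $k$ times, where
$$k=\Theta\big((|\mathcal S|+\log(|\mathcal S||\mathcal A|/\beta))\,T^2/\theta^2\big).$$
In the empirical model, a known pair has its observed reward and the empirical distribution of its first $k$ successors. An unknown pair is a self-loop with zero reward.

By Hoeffding's inequality and a union bound over pairs and subsets of $\mathcal S$, with probability at least $1-\beta/2$ every pair that becomes known has total variation error at most $\theta/T$. Suppose the currently known pairs are this accurate. Then the trajectories of any policy in the true and empirical models can be coupled so that, except with probability $\theta$, they agree up to and including the first choice of an unknown pair.

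Before each episode, use scalar dynamic programming to find the policy most likely to choose an unknown pair in the empirical model. If this probability exceeds $2\theta$, run that policy. It samples an unknown pair in the true model with probability at least $\theta$. At most $|\mathcal S||\mathcal A|k$ episodes can sample an unknown pair. By a Chernoff bound, exploration therefore ends within $O(|\mathcal S||\mathcal A|k/\theta)$ episodes, except with a further probability $\beta/2$.

When exploration ends, the coupled trajectories of any policy agree completely with probability at least $1-3\theta$. Its values in the two models thus differ by at most $3\theta\cdot\eta/\theta=\epsilon/2$. BLRP returns a policy that is $\epsilon$-optimal in the empirical model, and hence $2\epsilon$-optimal in the true one. ∎
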